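# Balanced Graph Partitioning by Region Growing and a Shortest Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of dividing a capacitated graph on $n$ nodes into $k$ parts of at most $(1+\varepsilon)\frac nk$ nodes each, where $k$ divides $n$ and $0<\varepsilon\le 1$. Andreev and Räcke [AR06] showed how to do this, in polynomial time for fixed $\varepsilon$, while cutting $O(\log^{1.5} n/\varepsilon^2)$ times the capacity cut by the best division into $k$ equal parts.

We give a short proof of their theorem whose only outside ingredient is that linear programs can be solved in polynomial time. The algorithm orders the nodes by growing balls and then solves one shortest path problem. It is deterministic, its running time has the same form as in [AR06], and its ratio is $O(\frac1\varepsilon\log\frac2\varepsilon\cdot\log n)$ (Theorem 7).

## 1 Introduction

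When a computation is spread over $k$ processors, the most heavily loaded processor determines when it ends, and every dependency between two processors causes communication. One therefore wants to divide the graph of dependencies into $k$ parts of nearly the same size, with little capacity between them.

The $(k,\nu)$-balanced partitioning problem allows up to $\nu\frac nk$ nodes in a part, and measures the result against the best division into exactly equal parts. For $\nu=2$ it suffices to cut the graph into small pieces and combine them greedily. For $\nu=1+\varepsilon$ the pieces must also fit together. The main theorem of Andreev and Räcke [AR06, Theorem 6] says that for $0<\varepsilon\le1$ this can be achieved with ratio $O(\log^{1.5}n/\varepsilon^2)$, in time polynomial for fixed $\varepsilon$.

Their factor $\log^{1.5}n$ is the product of $\log n$, for the depth of a recursion, and $\sqrt{\log n}$, for the quality of each cut. To get cuts of this quality they need the theorem of Arora, Rao and Vazirani [ARV09].

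We observe that the first factor can be avoided. A single multiway cut brings all pieces down to $O(n/k)$ nodes, and pieces with at most $\varepsilon n/(5k)$ nodes never have to be cut. These two sizes differ by a factor of only $O(1/\varepsilon)$, so the loss from the recursion does not depend on $n$. We can then afford to lose $\log n$ in each cut, and for this elementary ball growing is enough. The same linear program serves for the first cut and for all later ones.

The second simplification is to discard the recursion tree and keep only the order of its leaves. Choosing the pieces and packing them then becomes a single shortest path problem.

### 1.1 Related Work

Even, Naor, Rao and Schieber [ENRS99] obtained ratio $O(\log n)$ for $\nu=2$ with spreading metrics. Krauthgamer, Naor and Schwartz [KNS09] improved this to $O(\sqrt{\log n\log k})$. Unless P = NP, and with $k$ part of the input, no finite ratio is possible in polynomial time for $\nu=1$ [AR06], or in time polynomial in $n/\varepsilon$ for $\nu=1+\varepsilon$ [Fel13].

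We know of two earlier proofs for $\nu=1+\varepsilon$. The one in [AR06] converts the semidefinite sparsest cut algorithm of [ARV09] into a balanced separator algorithm and builds a decomposition tree with it. It then runs a dynamic program on the pruned tree and tests the resulting size vectors with a bin packing routine. Feldmann and Foschini [FF15] first design an approximation scheme for trees. They transfer it to general graphs by Räcke's decomposition theorem [Räc08], which rests on the tree embeddings of [FRT04]. Their ratio $O(\log n)$ does not depend on $\varepsilon$, and we do not recover this strengthening. Each of these proofs depends on a major theorem about graph cuts. Here that role is played by Lemmas 2 and 3, which are short and proved in full.

Our closest predecessor is [AR06]. From there we take the idea of coloring the nodes by an optimum solution and stopping the recursion, in the analysis, at nearly monochromatic sets. Like [AR06] and [FF15], we round large pieces and place small ones greedily, following Hochbaum and Shmoys [HS87]. Our linear program is a variant of the one in [ENRS99]. Region growing and the case distinction on a heavy ball are due to Leighton and Rao [LR99], and Lemma 2 is the standard version from [GVY96]. Telescoping charges are common in analyses of recursive cutting (see, e.g., [CC17]). Cutting an ordered graph into intervals by dynamic programming goes back to Kernighan [Ker71], and linear orders are used for balanced partitioning in practice [ABM16]. Our contribution is the way these elementary tools are combined, in particular the two bounds in constraint (1) and the resulting charge in Lemma 4.

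### 1.2 Basic Notations and Definitions

The input is a graph $G=(V,E)$ on $n$ nodes with nonnegative rational capacities $c_e$, a divisor $k\ge2$ of $n$, and a rational $\varepsilon\in(0,1]$. We put
$$L=n/k,\qquad \delta=\varepsilon/5 .$$
We write $c(A,B)$ for the capacity between disjoint sets $A$ and $B$. For a partitioning $P$ of a set $X\subseteq V$, $\mathrm{cost}(P)$ is the capacity of the edges joining different parts of $P$. A partitioning of $V$ into $k$ possibly empty parts is *$(k,\nu)$-balanced* if no part has more than $\nu L$ nodes.

Let $\mathrm{OPT}_k$ be a cheapest $(k,1)$-balanced partitioning. We regard its parts as colors, each used on $L$ nodes, and let $\mathrm{opt}(X)$ be the capacity of the bichromatic edges inside $X$. The colors appear only in the analysis.

**Definition 1** *A set $X\subseteq V$ is* pure *if more than $(1-2\delta)|X|$ of its nodes have the same color. It is* small *if $|X|\le\delta L$, and* large *otherwise.*

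Our metrics may give distance zero to distinct nodes. For a metric $d$ on $X$ we write $B(v,r)=\{u\in X: d(v,u)\le r\}$. The *volume* of a set of edges is the sum of $c_{xy}\,d(x,y)$ over its members $xy$, and $W(d)$ is the volume of all edges inside $X$. The triangle inequality gives the following fact.

$(*)$ For a fixed center $v$, the radii $r$ for which $B(v,r)$ contains exactly one of $x,y$ form an interval of length at most $d(x,y)$.

## 2 Algorithm and Analysis

### 2.1 Splitting a set

We begin with region growing.

**Lemma 2** *Given a metric $d$ on $X\subseteq V$, one can partition $X$ in polynomial time into subsets of balls of radius $\delta$, at cost at most $\frac2\delta\ln(n+1)\cdot W(d)$.*

**Proof.** Write $W=W(d)$. If $W=0$, take the balls of radius $0$. Otherwise we remove parts one at a time. Let $U$ be the set of remaining nodes, choose $v\in U$, and put $B_r=B(v,r)\cap U$. Let $g(r)=c(B_r,U\setminus B_r)$, and let $w(r)$ be the volume of the edges inside $U$ that touch $B_r$. By $(*)$,
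$$f(r):=\frac Wn+\int_0^r g(s)\,ds\ \le\ \frac Wn+w(r).$$
Hence $\int_0^\delta g(r)/f(r)\,dr=\ln\big(f(\delta)/f(0)\big)\le\ln(n+1)$, and some $r\in[0,\delta]$ satisfies
$$g(r)\le\frac{\ln(n+1)}{\delta}\Big(\frac Wn+w(r)\Big).$$
We find such an $r$ by minimizing $g(r)/(W/n+w(r))$ over the at most $n$ distinct sets $B_r$ with $r\le\delta$, and we remove $B_r$.

The total cost is the sum of the chosen values $g(r)$. There are at most $n$ rounds, and each edge contributes to the chosen $w(r)$ in at most one of them. So the terms in parentheses add up to at most $2W$. ■

The next lemma is the divide step. It always produces parts of size $O(L)$, and it is cheap when it removes only few nodes from the largest part. Put $\beta=\frac4\delta\ln(n+1)$.

**Lemma 3** *Given $X\subseteq V$ with $|X|\ge2$, one can compute in polynomial time a partitioning $P_X$ of $X$ whose largest part has size $m_X\le\min\{4L,\,|X|-1\}$, such that if $X$ is not pure, then*
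$$\mathrm{cost}(P_X)\le\beta\Big(1-\frac{m_X}{|X|}\Big)\mathrm{opt}(X).$$

**Proof.** Minimize $W=W(d)$ over all metrics $d:X\times X\to[0,1]$ that satisfy
$$\sum_{u\in X}\big(1-d(v,u)\big)\le\min\{L,\ (1-2\delta)|X|\}\qquad\text{for all }v\in X.\tag{1}$$
This is a linear program of polynomial size. It is feasible, since putting all distinct nodes at distance $1$ makes the left side equal to $1$.

Consider the metric that is $0$ on pairs of equal color and $1$ on all other pairs. For this metric the left side of (1) counts the nodes of $X$ that have the color of $v$. If $X$ is not pure, the metric is therefore feasible, and $W\le\mathrm{opt}(X)$. So it suffices to find, for every $X$, a partitioning with the stated size bound and with cost at most $\beta(1-m_X/|X|)W$.

The two bounds in (1) give, for every $v\in X$,
$$|B(v,\delta)|\le\frac{L}{1-\delta}\le 2L\qquad\text{and}\qquad\sum_{u\in X}d(v,u)\ge2\delta|X| .$$

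*Case 1: every ball of radius $\delta$ has at most $|X|/2$ nodes.* Take the partitioning of Lemma 2. It has $m_X\le\min\{2L,|X|/2\}$, and its cost is at most $\beta W/2\le\beta(1-m_X/|X|)W$.

*Case 2: some ball $B(v,\delta)$ has more than $|X|/2$ nodes.* Then $|X|<4L$. For $A_r=X\setminus B(v,r)$ we have
$$\int_\delta^1|A_r|\,dr\ \ge\ \sum_{u\in X}\big(d(v,u)-\delta\big)\ \ge\ \delta|X|,\qquad\qquad\int_\delta^1c(A_r,X\setminus A_r)\,dr\ \le\ W,$$
where the second estimate follows from $(*)$. Among the nonempty sets $A_r$ with $r\ge\delta$, let $A$ minimize $c(A,X\setminus A)/|A|$. Comparing the two integrals gives
$$c(A,X\setminus A)\le\frac1\delta\cdot\frac{|A|}{|X|}\cdot W .$$
Take $P_X=\{A,X\setminus A\}$. The larger part is $X\setminus A$, because it contains $B(v,\delta)$. Thus $|A|/|X|=1-m_X/|X|$, and the cost bound follows from $1/\delta\le\beta$. ■

### 2.2 Interval partitionings

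Starting from $V$, we apply Lemma 3 recursively until only singletons remain. We then name the nodes $1,\dots,n$ in the left-to-right order of the leaves of the recursion tree. Every set that occurred in the recursion is now an interval. The rest of the algorithm uses only this order.

**Lemma 4** *There is a partitioning of $V$ into intervals, each pure or small, whose cost is at most $\beta\,(2+\ln\frac4\delta)\cdot\mathrm{cost}(\mathrm{OPT}_k)$.*

**Proof.** Follow the recursion down from $V$, but stop at every set that is pure or small. Singletons are pure, so the sets at which we stop partition $V$. The cost of this partitioning is the sum of $\mathrm{cost}(P_X)$ over the sets $X$ that we did split. These sets are large and not pure.

By Lemma 3, splitting $X$ is paid for if every bichromatic edge $e$ inside $X$ is charged $\beta c_e(1-m_X/|X|)$. Fix such an edge. The split sets containing both of its ends form a chain $V=X_0\supset X_1\supset\dots\supset X_q$, in which $X_{i+1}$ is a part of $P_{X_i}$. The first and the last set charge at most $\beta c_e$ each. For $1\le i<q$ we have
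$$1-\frac{m_{X_i}}{|X_i|}\ \le\ 1-\frac{|X_{i+1}|}{|X_i|}\ \le\ \ln\frac{|X_i|}{|X_{i+1}|}.$$
These terms, if there are any, sum to at most $\ln(|X_1|/|X_q|)$. This is at most $\ln\frac4\delta$, since $|X_1|\le4L$ and $|X_q|>\delta L$. So $e$ is charged at most $\beta c_e(2+\ln\frac4\delta)$ in total. ■

### 2.3 The algorithm

It remains to cut the sequence $1,\dots,n$ into intervals and put them into $k$ bins. Let $C=L/(1-2\delta)$. As $\delta\le\frac15$, we have $(1+5\delta)(1-2\delta)\ge1+\delta$, that is,
$$(1+\delta)\,C\le(1+\varepsilon)L.\tag{2}$$
Let $R$ be the set of numbers $\delta L(1+\delta)^j$, $j=0,1,2,\dots$, that do not exceed $C$. The *weight* of a large interval $I$ with $|I|\le C$ is $|I|$ rounded down to a member of $R$. Thus $|I|$ is at most $1+\delta$ times its weight.

We define an acyclic digraph whose states are the pairs $(i,M)$, where $0\le i\le n+k$ and $M$ is a multiset of at most $k/\delta$ numbers from $R$. The multiset holds the weights of the intervals that have been cut off but not yet packed. There are two kinds of arcs between states.

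* **Cut off an interval.** Let $0\le i<j\le n$, and suppose $I=\{i+1,\dots,j\}$ has at most $C$ nodes. There is an arc of length $c(I,\{j+1,\dots,n\})$ from $(i,M)$ to $(j,M')$. Here $M'=M$ if $I$ is small, and $M'$ is $M$ with the weight of $I$ added if $I$ is large.
* **Fill a bin.** Let $n\le i<n+k$, and let $N$ be a possibly empty submultiset of $M$ with sum at most $C$. There is an arc of length $0$ from $(i,M)$ to $(i+1,M-N)$.

The algorithm computes a shortest path from $(0,\emptyset)$ to $(n+k,\emptyset)$.

A path between these states describes a partitioning of $V$ into intervals of size at most $C$, together with a placement of the large intervals into $k$ bins of total weight at most $C$ each. Conversely, every such partitioning and placement yields a path, because there are at most $n/(\delta L)=k/\delta$ large intervals. The length of the path equals the cost of the partitioning, since each cut edge is counted once, at the interval that contains its left end.

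**Claim 5** *There is such a path of length at most $\beta\,(2+\ln\frac4\delta)\cdot\mathrm{cost}(\mathrm{OPT}_k)$.*

**Proof.** Take the partitioning of Lemma 4 and use one bin for each color. Every large interval is pure, and we put it into the bin of its most frequent color. At least a fraction $1-2\delta$ of the nodes in a bin then have the color of that bin. Only $L$ nodes have this color, so the bin holds at most $C$ nodes. In particular, its weight is at most $C$, and all intervals have size at most $C$. ■

**Claim 6** *Every such path can be turned into a $(k,1+\varepsilon)$-balanced partitioning whose cost is at most the length of the path.*

**Proof.** Place the large intervals as the path prescribes. By (2), each bin receives at most $(1+\delta)C\le(1+\varepsilon)L$ nodes. Now add the small intervals one at a time, each to a bin that has fewer than $L$ nodes. Such a bin exists as long as some of the $kL$ nodes are unplaced, and after the addition it has at most $(1+\delta)L$ nodes. No interval is divided, so every edge between two bins also runs between two intervals. ■

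### 2.4 Running Time

The order is found by at most $n-1$ applications of Lemma 3, which takes time polynomial in the length of the input.

We have $|R|=O(\frac1\varepsilon\log\frac2\varepsilon)$, and the number of multisets is at most $K=(k/\delta+1)^{|R|}$. The digraph therefore has at most $n^2K+kK^2\le n^4+(k+1)K^2$ arcs. Every arc increases $i$, so one pass over the states in order of $i$ finds a shortest path. Altogether, Section 2.3 requires
$$\mathrm{poly}(n)+(k/\varepsilon)^{O(\frac1\varepsilon\log\frac2\varepsilon)}$$
arithmetic operations. Together with Claims 5 and 6, this proves the following.

**Theorem 7** *Let $G$ be a graph on $n$ nodes with nonnegative rational capacities, let $k\ge2$ divide $n$, and let $\varepsilon\in(0,1]$ be rational. The above deterministic algorithm computes a $(k,1+\varepsilon)$-balanced partitioning of cost at most*
$$\frac{20}{\varepsilon}\Big(2+\ln\frac{20}{\varepsilon}\Big)\ln(n+1)\cdot\mathrm{cost}(\mathrm{OPT}_k).$$
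*It takes time polynomial in the length of the input, plus $(k/\varepsilon)^{O(\frac1\varepsilon\log\frac2\varepsilon)}$ arithmetic operations.*

Since $2+\ln\frac{20}\varepsilon=O(1/\varepsilon)$, the ratio is $O(\log n/\varepsilon^2)$ with an absolute constant. The running time has the form obtained in [AR06, Section 3.4], with the same order of exponent. Hence Theorem 7 contains Theorem 6 of [AR06] for all $n$, $k$ and $\varepsilon$ considered there.

## 3 Conclusions

We have derived the theorem of Andreev and Räcke from a spreading metric linear program, ball growing and a shortest path computation.

Stronger cut algorithms are not needed, but they can be substituted for Lemma 3. Two randomized polynomial time algorithms are suitable, each succeeding with high probability. The one in [KNS09] partitions $V$ into parts of size at most $2L$ at cost $O(\sqrt{\log n\log k})\cdot\mathrm{cost}(\mathrm{OPT}_k)$. The one in [ARV09] finds a cut $(A,B)$ of a set $X$ for which $c(A,B)/(|A||B|)$ is within a factor $\alpha=O(\sqrt{\log n})$ of the minimum. Use the first to split $V$ and the second for all later splits.

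If $X$ is not pure, its color classes $Y$ satisfy $\sum_Y c(Y,X\setminus Y)=2\,\mathrm{opt}(X)$ and $\sum_Y|Y||X\setminus Y|\ge2\delta|X|^2$. Therefore
$$c(A,B)\le\frac\alpha\delta\cdot\frac{|A||B|}{|X|^2}\,\mathrm{opt}(X)\le\frac\alpha\delta\Big(1-\frac{m_X}{|X|}\Big)\mathrm{opt}(X).$$
The charging in Lemma 4 now applies to all splits after the first, with $\alpha/\delta$ in place of $\beta$, and Section 2.3 is unchanged. With high probability the resulting ratio is $O\big(\sqrt{\log n\log k}+\frac1\varepsilon\log\frac2\varepsilon\cdot\sqrt{\log n}\big)$. For fixed $\varepsilon$ this matches the bound of [KNS09] for $\nu=2$.

We leave open whether an equally elementary argument gives a ratio that does not depend on $\varepsilon$, as in [FF15].
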